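# On the Power of Polynomial-Size Families of Neuromata: A Proof by a Delay Line

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A short proof is given of Wiedermann's theorem that non-uniform families of neuromata (discrete neural nets with sequential input) with polynomially many neurons recognize exactly the class PSPACE/*poly*. The simulating neuromaton is a delay line, closed into a loop by a number of neurons that depends on the simulated machine but not on the input length. The logarithmic analogue of the theorem is shown to fail: families with $O(\log n)$ neurons recognize a language outside LOGSPACE/*log*.

**Keywords:** Neuromata, Turing machines with advice, non-uniform complexity, feedback shift registers

## 1 Introduction

Neuromata, studied by Šíma and Wiedermann [13], are recurrent threshold nets that receive their input through one neuron, at the rate of one bit per step. A single neuromaton recognizes a regular language. Wiedermann [14, Theorem 3.1] showed that non-uniform families of neuromata of polynomial size recognize exactly PSPACE/*poly*, a class that contains undecidable languages.

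The substantial half of that theorem is the simulation of a Turing machine by a net. The construction sketched in [14] has a module of neurons for every tape cell. The modules first shift the input into place, then stop, and then exchange signals that imitate the heads of the machine. For nets with parallel input the corresponding result is older (Lepley and Miller [4]; see Orponen [9] for symmetric nets, and [12] for a survey). There the usual argument takes a circuit for one step of the machine, again with logic at every cell, and feeds its outputs back to its inputs. To obtain a neuromaton from it, one still has to collect the input and start the circuit at the right moment. A different route to polynomial space, through quantified formulas and a binary counter, was taken by Sharma and Srivastava [10].

In this paper we give a proof with no logic at the tape cells and no separate device for loading them. When the configurations of a one-tape machine are written one after another, each letter that follows the input word is a fixed function of three earlier letters. A delay line with three taps generates such a sequence. The conventions of a neuromaton supply exactly what is needed to start it: the initial state holds the letters before the input, the input neuron delivers the next $n$ letters, and the terminal neuron turns on the feedback.

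This match is our contribution, and the ingredients are known. The recurrence on concatenated configurations goes back to Meyer and Stockmeyer [7]. Feedback shift registers are classical [1], and neural nets with tapped delay lines were studied, e.g., in [11]. The closest work in spirit is that of Li and Wang [5], who characterize space classes by transformers whose context window holds the queue of a Post machine. We need no such intermediate machine. Our proof of the easy half is the standard one. It includes the bound on weights of Muroga, Toda and Takasu [8], which is used tacitly in [14].

Section 2 fixes the definitions. Section 3 contains the proof, a comparison with the earlier constructions, and a counterexample to the logarithmic version of the theorem. Section 4 concludes the paper.

## 2 Preliminaries

A *neuromaton* is a finite directed graph of *neurons*, with an integer *weight* on each edge and an integer *threshold* at each neuron. Its *size* is the number of neurons. At each time $t=0,1,2,\dots$ a neuron is *active* (state 1) or *passive* (state 0). On a word $w=x_1\dots x_n\in\{0,1\}^n$ the states evolve as follows.

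- The *input neuron* has no incoming edges. Its state at time $t$ is $x_t$, where we put $x_t=0$ for $t=0$ and for $t>n$.
- The *terminal neuron* has no incoming edges. It is active iff $t\ge n$.
- Every other neuron starts in a prescribed state. It is active at time $t+1$ iff the total weight of its edges from neurons active at time $t$ reaches its threshold.

One neuron of the last kind, initially passive, is the *output neuron*. The word is *accepted* iff this neuron is active at some time $t\ge n$. This is the model of [14], with the timing made explicit. The state of the input neuron after time $n$ is not specified there; see the remark after the main proof.

A neuron can compute a disjunction, using weights 1 and threshold 1. In particular, it can *copy* another neuron. It can also test whether given neurons show a given pattern, using weight $1$ where the pattern has a one, weight $-1$ where it has a zero, and the number of ones as the threshold [6]. Each of these operations takes one time step.

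**Definition 2.1** *A family $\mathcal N_0,\mathcal N_1,\dots$ of neuromata recognizes $L\subseteq\{0,1\}^*$ if, for all $n$ and all $w\in\{0,1\}^n$, $\mathcal N_n$ accepts $w$ iff $w\in L$. POLY-NA and LOG-NA are the classes of languages recognized by families of size $n^{O(1)}$ and $O(\log n)$, respectively.*

The answer for the empty word can be built into $\mathcal N_0$ or into a Turing machine, so we assume $n\ge1$ throughout.

**Definition 2.2** ([3]) *A Turing machine with advice function $f$ has access, on every input of length $n$, to a read-only tape holding the word $f(n)$. PSPACE/poly is the class of languages accepted by such deterministic machines with polynomially bounded space and advice length. For LOGSPACE/log both bounds are $O(\log n)$.*

We use one textbook fact about Turing machines, *tape reduction* [2, Chapter 7]. Every deterministic multi-tape machine has a deterministic one-tape equivalent that uses $O(S)$ cells whenever the original uses $S$ cells, the input included. (Keep the tapes on parallel tracks, mark the scanned cells, and sweep over the used part of the tape to perform each step.)

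## 3 The power of polynomial-size families of neuromata

**Theorem 3.1** (Wiedermann [14]) *A language belongs to POLY-NA if and only if it belongs to PSPACE/poly.*

**Proof:** Let $L$ be recognized by a family of polynomial size, and let $\mathcal N_n$ have $s$ neurons. The advice will be a description of $\mathcal N_n$, so we first make its weights small.

Consider a neuron other than the input and terminal ones. For each state $y\in\{0,1\}^s$ of the net, its weight vector $v$ and threshold $\theta$ satisfy
$$v\cdot y-\theta\ge 0\qquad\text{or}\qquad v\cdot y-\theta\le -1,$$
according to whether $y$ makes it active. Any solution of these $2^s$ inequalities gives a neuron with the same behavior. The vectors $(y,-1)$ span $\mathbb R^{s+1}$, so the nonempty polyhedron of solutions has a vertex. This vertex solves a nonsingular system of $s+1$ equations with coefficients and right-hand sides in $\{0,\pm1\}$. Multiply it by the absolute value of the determinant, which is at least 1. The inequalities still hold, and by Cramer's rule the coordinates become integers of absolute value at most $(s+1)!$.

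Hence $O(s^3\log s)$ bits of advice describe a net equivalent to $\mathcal N_n$, including its initial state. With this advice a machine follows the net up to time $n+2^s$, in polynomial space, and accepts iff the net has accepted by then. This suffices because the input and terminal neurons are constant after time $n$, so no new state can appear after time $n+2^s$. Thus $L\in$ PSPACE/*poly*.

Conversely, let $L$ be accepted in space $p(n)$ with advice $f(n)$ of length at most $d(n)$, where $p$ and $d$ are polynomials. Let $\#$ be a new symbol. By tape reduction there is a one-tape machine $\mathcal M$ which, started on the first symbol of
$$f(n)\,\#\,0\,w\qquad(|w|=n)$$
on an otherwise blank tape, uses $O(n+d(n)+p(n))$ cells and accepts iff $w\in L$. The dummy symbol $0$ stands for $x_0$. We let $\mathcal M$ repeat its last configuration forever once it has halted.

*The recurrence.* Describe a tape cell by a *letter*: its symbol, paired with the state of $\mathcal M$ if the head is there. Let $\Delta$ be the finite set of letters, and let $\square\in\Delta$ be the blank without the head. The head writes only where it stands and moves by at most one cell. So the next letter of a cell is a function $g(a,b,c)$ of its present letter $b$ and the letters $a,c$ of its left and right neighbors, and $g(\square,\square,\square)=\square$. On triples with more than one head, define $g$ arbitrarily.

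Fix $n$. Choose a segment of $m=O(n+d(n)+p(n))$ cells, the same for all $w$ of length $n$, that contains the initial word, all visited cells, and one further blank cell at each end. Note that $m\ge 4$. Let $C_i\in\Delta^m$ describe this segment after $i$ steps. Write
$$\square^m\,C_0\,C_1\,C_2\cdots\;=\;\cdots z_{-1}\,z_0\,z_1\,z_2\cdots,$$
numbering the letters so that $z_0z_1\dots z_n$ is the word $0w$ following $\#$ in $C_0$. Then $z_{-m},\dots,z_{-1}$ do not depend on $w$, and
$$
z_t=\begin{cases}x_t & \text{for } 0\le t\le n,\\[2pt] g(z_{t-m-1},\,z_{t-m},\,z_{t-m+1}) & \text{for } t>n.\end{cases}\tag{1}
$$
Indeed, let $t>n$. If $z_t$ lies in $C_0$, then it and all three arguments are blanks. Otherwise $z_{t-m}$ describes the same cell one step earlier, and $z_{t-m\pm1}$ describe its neighbors. This is also true at the ends of the segment, where the outer neighbor is a blank both on the tape and in the sequence.

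*The neuromaton.* Identify the letters with distinct strings of $k$ bits, for a constant $k$, so that the letter $0$ is $00\dots0$ and the letter $1$ is $10\dots0$. A *register* is a group of $k$ neurons. Besides the input, terminal and output neurons, $\mathcal N_n$ has registers $R_1,\dots,R_m$ and one *detector* neuron $D(a,b,c)$ for each $(a,b,c)\in\Delta^3$. They are connected as follows.

- For $j\ge2$, register $R_j$ copies $R_{j-1}$.
- $D(a,b,c)$ tests whether the terminal neuron is active and $R_m,R_{m-1},R_{m-2}$ hold $a,b,c$, respectively.
- The $i$-th neuron of $R_1$ is the disjunction of those $D(a,b,c)$ for which the $i$-th bit of $g(a,b,c)$ is 1. For $i=1$ the disjunction also includes the input neuron.
- The output neuron is the disjunction of those $D(a,b,c)$ for which $g(a,b,c)$ contains an accepting state.

Initially $R_j$ holds $z_{-j}$ and the detectors are passive. Nothing in this description depends on $w$, and the size is $km+|\Delta|^3+3$, which is polynomially bounded.

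*Correctness.* We claim that on input $w$, at every time $t\ge0$:

(a) $R_j$ holds $z_{t-j}$ for $j=1,\dots,m$;

(b) if $t\le n$, no detector is active, and if $t>n$, the only active detector is $D(z_{t-m-1},z_{t-m},z_{t-m+1})$.

Both statements hold at time 0. Assume them at time $t$. Then $R_m,R_{m-1},R_{m-2}$ hold $z_{t-m},z_{t-m+1},z_{t-m+2}$, and the terminal neuron is active iff $t+1>n$. This gives (b) at time $t+1$.

Copying gives (a) at time $t+1$ for $j\ge2$. If $t\le n$, then $R_1$ receives the letter $x_t$ from the input neuron and nothing from the detectors. If $t>n$, it receives $g(z_{t-m-1},z_{t-m},z_{t-m+1})$ from the one active detector and nothing from the input neuron. By (1) it receives $z_t$ in both cases, which proves the claim.

By (b) and (1), the output neuron is active at time $t+1$ iff $t>n$ and $z_t$ contains an accepting state. Such a $t$ exists iff $\mathcal M$ accepts, that is, iff $w\in L$. Thus $L\in$ POLY-NA. ∎

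The construction retains the size bound found in the proof in [14], and it yields nets of a very restricted form.

**Corollary 3.1** *Let a deterministic machine accept $L$ in space $p(n)$ with advice of length at most $d(n)$, where $p$ and $d$ are polynomials. Then $L$ is recognized by neuromata of size $O(n+d(n)+p(n))$, with weights $\pm1$ and bounded in-degree, in which all but a constant number of neurons merely copy another neuron. The advice affects only their initial states. The constants depend only on the machine.*

The corollary shows where the work of the earlier proofs is saved. A design with logic at every cell has to make each cell keep its symbol, update it, and pass the head to a neighbor. For sequential input, the cells must also be loaded and then switched to computing. Here the storage does one thing at all times, namely shifting, and this serves for reading the input, for keeping the tape, and for bringing each cell to the single copy of $g$. There is no head circuitry, clock or counter, and one invariant covers the whole run. The price is that a step of $\mathcal M$ takes $m$ steps of the net, which is immaterial for the theorem.

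**Remark.** One might prefer the input neuron to stay in some other constant state after time $n$, for instance $x_n$. The first half of the proof is unaffected. In the second half, add an initially passive copy $e$ of the terminal neuron, which is active iff $t>n$. Give the first neuron of $R_1$ weight $1$ from the input neuron, $-1$ from $e$, and $2$ from each of its detectors, with threshold 1. It then behaves exactly as before.

In [14, Corollary 3.1(ii)] it is also stated, without a separate proof, that families of logarithmic size recognize exactly LOGSPACE/*log*, for machines that read their input on-line. With size counted in neurons, as it is there, this statement is false, since $O(\log n)$ neurons can store about $\log^2 n$ bits in their connections. The following counting argument is independent of Theorem 3.1.

**Proposition 3.1** *LOG-NA contains a language that is not accepted by any Turing machine with advice of length $O(\log n)$.*

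**Proof:** Let $n\ge16$, $r=\lfloor\log_2 n\rfloor$ and $B\subseteq\{1,\dots,r\}^2$. We build a neuromaton with $3r+5$ neurons, all initially passive.

A chain of copying neurons $y_1,\dots,y_{2r}$, fed by the input neuron, holds the last $2r\le n$ input bits at time $n+1$. A neuron $e$ copies the terminal neuron. A neuron $e'$ tests whether the terminal neuron is active and $e$ is passive, so $e'$ is active exactly at time $n+1$. For each $i\le r$, one neuron tests whether
$$r\,e'+r\,y_i+\sum_{j:\,(i,j)\in B}y_{r+j}\;\ge\;2r+1,$$
and the output neuron is the disjunction of these $r$ neurons.

A word of length $n$ that leaves exactly $y_i$ and $y_{r+j}$ active in the chain at time $n+1$ is accepted iff $(i,j)\in B$. So the choices of $B$ give $2^{r^2}$ different subsets of $\{0,1\}^n$.

Enumerate the Turing machines with advice, taking the advice to be binary without loss of generality. The first $n$ machines, with all advice words of length at most $r^2/2$, accept at most $n\,2^{r^2/2+1}<2^{r^2}$ different subsets of $\{0,1\}^n$. For each $n\ge16$ choose $B$ so that the net accepts a subset different from all of these. For $n<16$ choose any nets. The resulting language is in LOG-NA, and every machine with $O(\log n)$ advice errs on it at all sufficiently large lengths. ∎

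## 4 Conclusions

The inclusion of PSPACE/*poly* in POLY-NA comes down to the recurrence (1) and a delay line that generates it. Sequential input, which was an obstacle for the cell-by-cell simulation, is the form of input that a delay line needs. The proof also locates the source of the super-Turing power of these families. For each language in the class, the logic can be one fixed finite circuit and the length of the line a polynomial in $n$, so that all non-uniform information lies in the initial contents of the line.

## Bibliography

[1] Golomb, S. W.: *Shift Register Sequences.* Holden-Day, 1967

[2] Hopcroft, J. E. — Ullman, J. D.: *Introduction to Automata Theory, Languages, and Computation.* Addison-Wesley, 1979

[3] Karp, R. M. — Lipton, R. J.: Some connections between nonuniform and uniform complexity classes. *Proc. 12th ACM Symposium on Theory of Computing*, 1980, pp. 302–309

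[4] Lepley, M. — Miller, G.: Computational power for networks of threshold devices in an asynchronous environment. Technical report, Department of Mathematics, MIT, 1983

[5] Li, Q. — Wang, Y.: Constant bit-size transformers are Turing complete. arXiv:2506.12027, 2025

[6] McCulloch, W. S. — Pitts, W.: A logical calculus of the ideas immanent in nervous activity. *Bulletin of Mathematical Biophysics*, Vol. 5, 1943, pp. 115–133

[7] Meyer, A. R. — Stockmeyer, L. J.: The equivalence problem for regular expressions with squaring requires exponential space. *Proc. 13th IEEE Symposium on Switching and Automata Theory*, 1972, pp. 125–129

[8] Muroga, S. — Toda, I. — Takasu, S.: Theory of majority decision elements. *Journal of the Franklin Institute*, Vol. 271, 1961, pp. 376–418

[9] Orponen, P.: The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, Vol. 8, No. 2, 1996, pp. 403–415

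[10] Sharma, V. S. — Srivastava, P.: The PSPACE-hardness of understanding neural circuits. arXiv:2006.08266, 2020

[11] Siegelmann, H. T. — Horne, B. G. — Giles, C. L.: Computational capabilities of recurrent NARX neural networks. *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, Vol. 27, No. 2, 1997, pp. 208–215

[12] Šíma, J. — Orponen, P.: General-purpose computation with neural networks: a survey of complexity theoretic results. *Neural Computation*, Vol. 15, No. 12, 2003, pp. 2727–2778

[13] Šíma, J. — Wiedermann, J.: Theory of neuromata. *Journal of the ACM*, Vol. 45, No. 1, 1998, pp. 155–178

[14] Wiedermann, J.: On the super-Turing computational power of non-uniform families of neuromata. Technical Report No. 849, Institute of Computer Science, Academy of Sciences of the Czech Republic, 2001
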